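# Stochastic bridges of linear systems in Hilbert space: a spectral criterion for realization by feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Georgiou showed that minimum-energy feedback generates the bridge of a finite-dimensional linear system. We determine when this remains true for an approximately controllable time-invariant system in Hilbert space driven by $m<\infty$ Wiener processes. The answer is an explicit spectral condition on the generator, independent of where the noise enters. When it fails, there is a terminal window in which, for almost every end-point, no adapted integrable control generates the bridge. We determine the critical length of this window within a factor $4m$. The spectral condition is also sufficient for noise of infinite rank. For time-varying systems we give a Gramian criterion for realization by finite-energy controls.

## I. Introduction

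Temperature fields, vibrating structures and systems with memory are often excited by noise at only a few locations. To interpolate between two observed states of such a system, one conditions on the state at both ends of a time interval. The conditioned process is called a bridge.

Chen and Georgiou [1] proved that, in finite dimensions and with an invertible controllability Gramian, the bridge of
$$d\xi=A(t)\xi\,dt+B(t)\,dW \tag{1}$$
solves a stochastic differential equation (SDE) whose added drift is the minimum-energy feedback that steers to the end-point. Barczy and Kern [2] give related representations.

The closest result in Hilbert space is that of Goldys and Maslowski [3, Theorem 3.8]. Write $S$ for the semigroup and $Q_\tau$ for the Gramian of a time-invariant system. They derive the SDE under the hypotheses
$$\operatorname{Ran}S(\tau)B\subset \operatorname{Ran}Q_\tau^{1/2},\qquad \operatorname{Ran}Q_\tau^{1/2}=\operatorname{Ran}Q_T^{1/2},\qquad 0<\tau\le T. \tag{2}$$
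They verify these for null-controllable systems and for certain nondegenerate noises, and they remark that necessary and sufficient conditions for the second are not known [3, Remark 2.9]. Later work assumes the strong Feller property [4], or conditions on noisy [5] or finite-dimensional [6] observations.

We identify the time-invariant systems with noise of finite rank for which the theorem of [1] holds. There is a critical length $\tau_*$ such that optimal feedback generates the bridge before time $T-\tau_*$, while for almost every end-point no integrable control generates it beyond that time. For an approximately controllable system with $m$ noise inputs, our main result (Theorem 6) is
$$\frac{\alpha+\max(\sigma,\rho)}{m}\;\le\;\tau_*\;\le\;\alpha+(\sqrt\sigma+\sqrt\rho)^2,$$
where $\alpha,\sigma,\rho$ are spectral quantities of $A$ alone. Thus the theorem of [1] holds exactly when all three vanish. For such systems we also answer the question of [3] (Proposition 8). When the noise has infinite rank, [3] allows cylindrical drifts, which we do not consider.

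Several ingredients have earlier sources. The innovation argument in Section III follows [3] and the theory of Gaussian enlargement of filtrations [7]; see [8] for enlargement by Müntz spaces. Testing a Gaussian process against its conditional increments goes back to [9]. The condition $\rho=0$ is due to Koosis [10], who used it to characterize compactness of translations on a span of exponentials. Dym and Shapiro [11] gave Schatten-class conditions for these translations, and our upper bound begins with an estimate of that kind. The bound on $\alpha$ adapts the entire-function argument for small solutions of delay equations [12]. Our contribution is the characterization of realizable bridges and the two-sided bound. The converse direction rests on a Cayley–Hamilton identity for the semigroup.

We begin with a delay equation, where the obstruction is visible. We then treat time-varying systems and finally the time-invariant case.

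## II. Bridge of a delay equation

### A. Statistics of the bridge

Consider $dx(t)=x(t-h)\,dt+dW(t)$ with $0<h<T$. The state at time $t$ is the segment of $x$ on $[t-h,t]$. Pinning the state to zero at time $T$ forces $x=0$ on $[T-h,T]$. The bridge has no quadratic variation there, so no added drift can produce it.

### B. Optimal control and SDE representation

The deterministic system $\dot x(t)=x(t-h)+u(t)$ shows the same threshold. Apply a unit impulse at time $0$ and try to bring the state to rest at time $\tau$ with $u\in L^2$.

If $\tau<h$, this is impossible, because the jump is still part of the state. If $\tau>h$, multiply the impulse response by a smooth cutoff that equals $1$ near $0$ and vanishes on $[\tau-h,\tau]$, and read off $u$ from the equation. We will show in general that feedback generates the bridge for as long as impulses can still be cancelled.

## III. The bridge for a time-varying linear system

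Let $H$ and $U$ be real separable Hilbert spaces. Let $\Phi(t,s)$, $0\le s\le t\le T$, be a strongly continuous evolution family on $H$. Let $B(t):U\to H$ be strongly measurable and uniformly bounded, and let $W$ be a cylindrical Wiener process on $U$. Throughout, we assume
$$\int_0^t\|\Phi(t,s)B(s)\|_{\rm HS}^2\,ds<\infty\quad\text{for every }t\le T.$$
Equations are understood in the mild sense [13], with $\xi(0)=\xi_0$. Put $W(f)=\int\langle f,dW\rangle$ and
$$G(t)=\Phi(T,t)B(t),\qquad L_tf=\int_t^TG(s)f(s)\,ds,\qquad Q(t)=L_tL_t^*,$$
where $L_t$ acts on $L^2(t,T;U)$. Functions are extended by zero, and inverses are pseudo-inverses.

We use Douglas's lemma: $\operatorname{Ran}M\subset\operatorname{Ran}N$ if and only if $MM^*\le cNN^*$ for some $c$, and then $\|N^{-1}M\|^2\le c$. In particular $\operatorname{Ran}L_t=\operatorname{Ran}Q(t)^{1/2}$ and $\|L_t^{-1}z\|=|Q(t)^{-1/2}z|$.

### A. Statistics of the bridge

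For an end-point $\xi_1$, set $\eta=\xi_1-\Phi(T,0)\xi_0$. "Almost every $\xi_1$" refers to the law of $\xi(T)$. For such points the bridge is the conditional law of $\xi$ given $\xi(T)=\xi_1$.

We call $\xi_1$ *reachable* if $\eta\in\operatorname{Ran}L_0$. For such points the bridge is the sum of the centered Gaussian process
$$\xi^0(t)=\xi(t)-E\{\xi(t)\mid\xi(T)\}$$
and the trajectory of the minimum-energy control $L_0^{-1}\eta$. In finite dimensions both definitions give the statistics in [1].

Let $u$ be a progressively measurable $U$-valued process on a filtered probability space carrying a cylindrical Wiener process $w$. We say that $u$ *generates the bridge on $[0,t_1]$* if the solution of
$$d\xi=A(t)\xi\,dt+B(t)(u\,dt+dw),\qquad \xi(0)=\xi_0, \tag{3}$$
has the finite-dimensional distributions of the bridge there. The control is *integrable* if $\int_0^{t_1}|u|<\infty$ a.s. It has *finite energy* if $\int_0^{t_1}|u|^2<\infty$ a.s.

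The following fact will be used twice. We write $\operatorname{sd}$ for standard deviation.

**Lemma 1.** *Let $X_1,\dots,X_n$ be centered Gaussian variables, let $p>0$, and let $s=\sum_i\operatorname{sd}(X_i)^p>0$. Then $P\{\sum_i|X_i|^p\le\varepsilon^ps/2\}\le2\varepsilon$.*

*Proof.* On this event, the indices with $|X_i|\le\varepsilon\operatorname{sd}(X_i)$ contribute at least $s/2$ to $s$. Their expected contribution is at most $\varepsilon s$. Apply Markov's inequality. ∎

### B. SDE representation

Minimizing $F|\xi(T)-\xi_1|^2+\int|u|^2$ gives the gain $G(t)^*(Q(t)+F^{-1})^{-1}$. As in [1], we let $F\to\infty$ and set
$$u(t)=K(t)\big(\xi_1-\Phi(T,t)\xi(t)\big),\qquad K(t)z=\lim_{\varepsilon\downarrow0}G(t)^*(Q(t)+\varepsilon)^{-1}z. \tag{4}$$
The domain of $K(t)$ is the linear space on which the limit exists. Define
$$\gamma(t)^2=\lim_{\varepsilon\downarrow0}\operatorname{tr}\,G(t)^*(Q(t)+\varepsilon)^{-1}G(t).$$
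This is finite exactly when $\operatorname{Ran}G(t)\subset\operatorname{Ran}Q(t)^{1/2}$ and $\Gamma(t)=Q(t)^{-1/2}G(t)$ is Hilbert–Schmidt. In that case $\gamma(t)=\|\Gamma(t)\|_{\rm HS}$. Thus $\gamma(t)^2$ is the energy needed to cancel an impulse at time $t$, summed over the input channels.

**Proposition 2.** *Let $0<t_1<T$.*

*(a) Suppose $\int_0^{t_1}\gamma^2<\infty$. For every reachable $\xi_1$ and for almost every $\xi_1$, and for any given $w$, the closed loop (3)–(4) has a unique solution with finite-energy control on $[0,t_1]$. It is adapted to $w$ and has the law of the bridge.*

*(b) Suppose $\int_0^{t_1}\gamma^2=\infty$. For almost every $\xi_1$, no finite-energy control generates the bridge on $[0,t_1]$.*

*Proof.* (a) *The gain.* Fix $t$ with $\gamma(t)<\infty$. Let $(q_j,e_j)$ be the eigenpairs of $Q(t)$ with $q_j>0$, in decreasing order. Then
$$G(t)^*(Q(t)+\varepsilon)^{-1}z=\sum_j\frac{q_j}{q_j+\varepsilon}\,\frac{\langle z,e_j\rangle}{\sqrt{q_j}}\,\Gamma(t)^*e_j .$$
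The weights $q_j/(q_j+\varepsilon)$ are monotone in $j$. By Abel summation, $K(t)z$ exists and equals the unweighted series whenever that series converges. This applies to $z\in\operatorname{Ran}Q(t)^{1/2}$, and gives $|K(t)z|\le\gamma(t)|Q(t)^{-1/2}z|$.

It also applies a.s. to a centered Gaussian $z$ with covariance $cQ(t)$, since the terms are then independent with summable variances. If the covariance is only bounded by $cQ(t)$, choose an independent Gaussian $z'$ such that $z\pm z'$ have covariance $cQ(t)$. By linearity, $K(t)z$ again exists a.s. It is centered, and $E|K(t)z|^2\le c\gamma(t)^2$.

Let $R_t=L_t^{-1}G(t)$. This is the strong limit of $L_t^*(Q(t)+\varepsilon)^{-1}G(t)$, so
$$K(t)L_tf=R_t^*f,\qquad \Big\langle K(t)\int_t^TG\,dW,\,e\Big\rangle=W(R_te). \tag{5}$$

*The closed loop.* The function $q(t)=\langle Q(t)\varphi,\varphi\rangle$ satisfies $-\dot q=|G^*\varphi|^2\le\gamma^2q$. Hence
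$$Q(0)\le c\,Q(t)\quad(t\le t_1),\qquad c=\exp\int_0^{t_1}\gamma^2. \tag{6}$$
The operator $(\mathcal Tu)(t)=K(t)\int_0^tGu$ therefore obeys $|\mathcal Tu(t)|^2\le c\gamma(t)^2\int_0^t|u|^2$. Iteration gives $\|\mathcal T^n\|^2\le(c\int_0^{t_1}\gamma^2)^n/n!$. So $I+\mathcal T$ has a bounded causal inverse on $L^2(0,t_1;U)$.

Equations (3)–(4) are equivalent to
$$(I+\mathcal T)u=K(\cdot)\eta-K(\cdot)\int_0^{\cdot}G\,dw. \tag{7}$$
By (6), the bounds on the gain and Fubini's theorem, the last term lies in $L^2(0,t_1;U)$ a.s. So does $K(\cdot)\eta$, for reachable and for almost every $\xi_1$. This proves existence, uniqueness and adaptedness. The state is the sum of a deterministic function of $\eta$ and a centered functional of $w$ that does not involve $\eta$.

*The law.* For $f\in L^2(0,t_1;U)$ put $\kappa_t=R_tf(t)$ and
$$Vf=f-\int_0^{t_1}\kappa_t\,dt\in L^2(0,T;U).$$
Since $L_0\kappa_t=G(t)f(t)$, we have $L_0Vf=0$. Likewise $V(f1_{[t,t_1]})$ belongs to $\ker L_t$, which is orthogonal to $\kappa_t$. Thus
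$$\langle\kappa_t,f\rangle=\int_t^{t_1}\langle\kappa_t,\kappa_s\rangle\,ds.$$
Integrating in $t$ gives $2\langle\int\kappa_t\,dt,f\rangle=\|\int\kappa_t\,dt\|^2$. Hence $\|Vf\|=\|f\|$.

Now take the unconditioned process (1), and let $u(t)=K(t)\int_t^TG\,dW$. By (5), the process $w=W-\int u\,dt$ satisfies $w(f)=W(Vf)$. Since $V$ is an isometry into $\ker L_0$, $w$ is a cylindrical Wiener process independent of $\xi(T)$.

Moreover, $u$ solves (7) path by path with $\xi_1=\xi(T)$. In the resulting decomposition of $\xi$, the functional of $w$ is centered and independent of $\xi(T)$, so it equals $\xi^0$. Conditioning on $\xi(T)$ proves the claim for almost every $\xi_1$.

If $\xi_1$ is reachable, $u_*=L_0^{-1}\eta$ is orthogonal to $\operatorname{Ran}V$. This says that $u_*(t)=R_t^*u_*=K(t)L_tu_*$ for almost every $t$. So $u_*$ solves (7) with $w=0$, and the mean is also correct.

(b) Let $\mathcal M$ be the closure of $\{G^*\varphi:\varphi\in H\}$ in $L^2(0,T;U)$. Let $J:\mathcal M\to L^2(0,t_1;U)$ be the restriction map. We first show that
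$$\|J\|<1\ \text{ and }\ \|J\|_{\rm HS}<\infty\quad\Longrightarrow\quad\int_0^{t_1}\gamma^2<\infty. \tag{8}$$
Indeed, $Q(t)\ge(1-\|J\|^2)Q(0)$ for $t\le t_1$. If $(q_j,e_j)$ are now the eigenpairs of $Q(0)$ with $q_j>0$, the functions $q_j^{-1/2}G^*e_j$ form an orthonormal basis of $\mathcal M$. Therefore
$$(1-\|J\|^2)\int_0^{t_1}\gamma^2\le\lim_{\varepsilon\downarrow0}\sum_j\frac{\|JG^*e_j\|^2}{q_j+\varepsilon}=\|J\|_{\rm HS}^2 .$$

Next choose an orthonormal basis of $\overline{\operatorname{Ran}J}$ of the form $f_i=JG^*\varphi_i$, and put
$$\zeta_i=\langle\Phi(T,t_1)\xi(t_1)-\Phi(T,0)\xi_0,\varphi_i\rangle.$$
Under a finite-energy control, $\zeta_i=w(f_i)+\langle u,f_i\rangle$. By Girsanov's theorem and stopping, the law of $(\zeta_i)$ is then absolutely continuous with respect to the standard Gaussian product measure.

Under the bridge, $(\zeta_i)$ is Gaussian with covariance $I-JJ^*$. Its conditional mean given $\xi(T)$ is $(W(J^*f_i))_i$. By the Feldman–Hájek theorem [13], absolute continuity requires a square-summable mean, together with
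$$\|J\|<1,\qquad JJ^*\text{ Hilbert–Schmidt}. \tag{9}$$
If (9) fails, there is no finite-energy control for any end-point. If (9) holds, then (8) gives $\sum_i\|J^*f_i\|^2=\infty$. By Lemma 1, the mean is then a.s. not square-summable. ∎

In the setting of [1], $Q(t)$ is invertible for $t<T$. Then $\gamma$ is bounded on each $[0,t_1]$, and part (a) gives both propositions of that paper.

If (a) applies for all $t_1<T$ and (1) has continuous paths, the closed-loop trajectory tends to $\xi_1$ as $t\to T$, because the bridge does. Paths are always continuous when the system is time-invariant and $B$ has finite rank [13, Ch. 5].

## IV. The bridge for a time-invariant linear system

From now on $A$ generates a strongly continuous semigroup $S$, and $B$ is constant. Then $\gamma(t)=g(T-t)$, where
$$Q_\tau=\int_0^\tau S(s)BB^*S(s)^*ds,\qquad g(\tau)=\|Q_\tau^{-1/2}S(\tau)B\|_{\rm HS},$$
and $g(\tau)=\infty$ if the first inclusion in (2) fails. Finiteness of $g(\tau)$ means that
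$$S(\tau)Be=\int_0^\tau S(s)B\,(Ze)(s)\,ds\qquad(e\in U) \tag{10}$$
for some Hilbert–Schmidt operator $Z:U\to L^2(0,\tau;U)$. The least possible norm of $Z$ is $g(\tau)$. Applying $S(r)$ to (10) shows that $g$ is nonincreasing (cf. [3, Lemma 3.3]). We define
$$\tau_*=\inf\{\tau>0:g(\tau)<\infty\}\in[0,\infty].$$

**Proposition 3.** *Let $0<t_1<T$.*

*(a) If $t_1<T-\tau_*$, the feedback (4) generates the bridge on $[0,t_1]$ for every reachable and almost every $\xi_1$.*

*(b) If $t_1>T-\tau_*$, then for almost every $\xi_1$ no finite-energy control generates the bridge on $[0,t_1]$. If $B$ has finite rank, no integrable control does.*

*(c) Let $0<\tau<T/2$. If a finite-energy control generates the bridge on $[0,T-\tau]$ for a single reachable $\xi_1$, then $\tau_*\le2\tau$.*

*Proof.* Part (a) and the first claim in (b) follow from Proposition 2.

For the second claim in (b), we may take $U=\mathbb R^m$ and $B$ injective. The identity
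$$\langle W(t),B^*\varphi\rangle=\langle\xi(t)-\xi_0,\varphi\rangle-\int_0^t\langle\xi,A^*\varphi\rangle ds,\qquad\varphi\in D(A^*),$$
recovers $W$ from $\xi$. The same formula recovers $w+\int u$ from a solution of (3). So if $u$ generates the bridge, $w+\int u$ has the conditional law of $W$.

Choose a compact interval in $[0,t_1]$, of positive length, on which $\gamma=\infty$. Divide it into $n$ equal parts $[s_i,s_{i+1}]$, and set
$$X_{ij}=E\{W_j(s_{i+1})-W_j(s_i)\mid W|_{[0,s_i]},\ \xi(T)\}.$$
The variable $\int_{s_i}^T\langle G^*\varphi,dW\rangle$ is measurable with respect to this conditioning. The Cauchy–Schwarz inequality therefore gives
$$\Big|\int_{s_i}^{s_{i+1}}G(s)^*\varphi\,ds\Big|\le\|G^*\varphi\|_{L^2(s_i,T)}\sum_j\operatorname{sd}(X_{ij}).$$

Fix $M$. For each $t$ in the interval, Douglas's lemma provides $\varphi$ with $|G(t)^*\varphi|>M\|G^*\varphi\|_{L^2(t,T)}$. The function $G^*\varphi$ is continuous. By compactness, for large $n$ we have $\sum_j\operatorname{sd}(X_{ij})\ge M(s_{i+1}-s_i)$ for all $i$. Lemma 1 now shows that $\sum_{i,j}|X_{ij}|\to\infty$ in probability.

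The sum
$$Y_n=\sum_{i,j}\operatorname{sign}(X_{ij})\,\big(W_j(s_{i+1})-W_j(s_i)\big)$$
differs from $\sum|X_{ij}|$ by a sum of martingale differences with second moment at most $m^2T$. Hence $Y_n\to\infty$ a.s. along a subsequence. The same is then true under the conditional law, for almost every $\xi_1$.

For fixed $\xi_1$, however, the signs are nonanticipating functions of $W$. Substituting $w+\int u$ for $W$ turns $Y_n$ into a term with second moment at most $mT$ plus a term bounded by $\sqrt m\int|u|$. Such a sequence is bounded in probability, which is a contradiction.

(c) Reverse time. Then $\mathcal M$ is the closure in $L^2(0,T;U)$ of the functions
$$k_\varphi(s)=B^*S(s)^*\varphi,$$
and $J$ is restriction to $(\tau,T)$. The covariance of the bridge does not depend on the end-point, so (9) holds. Thus $J$ lies in the Schatten class $S_4$, and $\|k\|_{L^2(0,T)}\le C\|k\|_{L^2(0,\tau)}$ on $\mathcal M$.

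The shift $\Theta k_\varphi=k_\varphi(\cdot+\tau)=k_{S(\tau)^*\varphi}$ satisfies
$$\|\Theta k_\varphi\|\le C\|k_\varphi\|_{L^2(\tau,2\tau)}\le C\|Jk_\varphi\|.$$
So $\Theta\in S_4$, and $J\Theta$ is Hilbert–Schmidt. The restriction $J'$ to $(2\tau,T)$ satisfies $\|J'k\|\le\|J\Theta k\|$ and $\|J'\|\le\|J\|<1$. By (8), $g$ is finite almost everywhere on $(2\tau,T)$. ∎

## V. The critical length and the spectrum

We complexify $H$ and $U$. Suppose that every point $\lambda$ of the spectrum of $A$ is a pole of the resolvent; the spectrum may be empty. Let $n_\lambda$ be the order of the pole, $P_\lambda$ the Riesz projection, and $d_\lambda$ its rank. Put $H_\infty=\bigcap_\lambda\ker P_\lambda$ and
$$\alpha=\inf\{t\ge0:S(t)H_\infty=\{0\}\},$$
$$\sigma=\limsup_{y\to\infty}\frac1{2y}\log^+\sum_{\operatorname{Re}\lambda\ge-y}d_\lambda,$$
$$\rho=\limsup_{|\omega|\to\infty}\sum_{\operatorname{Re}\lambda\neq0}\frac{2n_\lambda|\operatorname{Re}\lambda|}{|i\omega-\lambda|^2}.$$
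If some spectral point is not a pole, we set $\alpha=\sigma=\rho=\infty$.

Here $\alpha$ is the lifetime of the solutions that no mode detects, and $\sigma$ measures how fast the modes accumulate as the damping increases. For a stable system, $\rho$ is the high-frequency group delay of the all-pass filter with the same poles.

The pair $(A,B)$ is *approximately controllable* if the vectors $S(s)Be$, with $s\ge0$ and $e\in U$, span a dense subspace. This can always be arranged by restricting $A$ to their closed span, which does not change $\tau_*$.

### A. Decay of sums of modes

Fix $\beta$ larger than the growth bound of $S$. Put $x_\lambda=\beta-\operatorname{Re}\lambda$ and
$$D(y)=\sup_{\omega\in\mathbb R}\sum_{x_\lambda\ge y}\frac{2n_\lambda x_\lambda}{x_\lambda^2+(\omega-\operatorname{Im}\lambda)^2}.$$

**Lemma 4.** *Let $y>0$, $t\ge0$ and $0<\theta<1$. Let $k$ be a finite sum of terms $s^je^{(\lambda-\beta)s}e$ with $e\in U$, $j<n_\lambda$ and $x_\lambda\ge y$. Then*
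$$\int_t^\infty|k|^2\le\exp\Big[-2\theta y\Big(t-\frac{D(y)}{1-\theta}\Big)\Big]\int_0^\infty|k|^2 .$$

*Proof.* Write $\mu=\lambda-\beta$, and let $b(z)=\prod\big((z+\bar\mu)/(z-\mu)\big)^{n_\lambda}$ over the poles that occur in $k$. Let $\hat k$ be the Laplace transform of $k$, and put $c=\theta y$.

The rational function $\hat k/b$ is analytic in the closed left half-plane and vanishes at infinity. So its $L^2$ norm on $\operatorname{Re}z=-c$ is at most its norm on the imaginary axis, where $|b|=1$. By Plancherel's theorem,
$$\int_0^\infty e^{2cs}|k|^2\le\sup_\omega|b(-c+i\omega)|^2\int_0^\infty|k|^2 .$$
Put $x=x_\lambda$ and $p=\omega-\operatorname{Im}\lambda$. The inequality $\log(a/a')\le(a-a')/\sqrt{aa'}$, valid for $a\ge a'>0$, gives
$$\log\frac{(x+c)^2+p^2}{(x-c)^2+p^2}\le\frac{4xc}{x^2-c^2+p^2}\le\frac{2c}{1-\theta}\cdot\frac{2x}{x^2+p^2}.$$
Hence $|b(-c+i\omega)|^2\le\exp(2cD(y)/(1-\theta))$, and the claim follows. ∎

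Since $A$ is real, the poles are symmetric under conjugation. The lemma thus applies to $e^{-\beta s}k_\varphi(s)$ when $\varphi$ is a finite sum of vectors from the spaces $\operatorname{Ran}P_\lambda^*$ with $x_\lambda\ge y$.

### B. A Cayley–Hamilton identity

Compactly supported complex measures on $[0,\infty)$ form a commutative ring under convolution. The maps
$$\nu\mapsto S[\nu]=\int S(s)\,\nu(ds),\qquad\nu\mapsto\tilde\nu(z)=\int e^{zs}\nu(ds)$$
are ring homomorphisms.

**Lemma 5.** *Let $(A,B)$ be approximately controllable, and let $b_1,\dots,b_m$ be a basis of $\operatorname{Ran}B$. Let $(\mu_{ij})$ be an $m\times m$ matrix of such measures with $\sum_iS[\mu_{ij}]b_i=0$ for every $j$. Suppose that $\nu=\det(\mu_{ij})\ne0$. Then $S[\nu]=0$, and the spectrum of $A$ consists of poles. Each pole $\lambda$ is a zero of $\tilde\nu$ of order at least $n_\lambda$. Moreover,*
$$d_\lambda\le mn_\lambda,\qquad\alpha\le\min\operatorname{supp}\nu.$$

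*Proof.* Multiplication by the adjugate matrix gives $S[\nu]b_i=0$ for all $i$. Since $S[\nu]$ commutes with $S$, approximate controllability gives $S[\nu]=0$.

Integrate the identity $e^{zs}-S(s)=(z-A)\int_0^se^{z(s-r)}S(r)\,dr$ against $\nu$. This gives
$$\tilde\nu(z)I=(z-A)\mathcal E(z),$$
where $\mathcal E$ is an operator-valued entire function of exponential type that commutes with $A$. Thus $(z-A)^{-1}=\mathcal E(z)/\tilde\nu(z)$ away from the zeros of $\tilde\nu$. This proves the assertions about the poles and their orders.

The vectors $P_\lambda S(s)b_i$ span a dense subspace of $\operatorname{Ran}P_\lambda$. They lie in the span of the vectors $(A-\lambda)^jP_\lambda b_i$ with $j<n_\lambda$. So $d_\lambda\le mn_\lambda$.

Finally, let $x\in H_\infty$ and $\varphi\in H$. Put $k(t)=\langle S(t)x,\varphi\rangle$ for $t\ge0$, and $k(t)=0$ for $t<0$. The Laplace transform $\langle(z-A)^{-1}x,\varphi\rangle$ is entire, because all its principal parts vanish. It is a quotient of entire functions of exponential type, so it has exponential type [14]. It is also square-integrable on $\operatorname{Re}z=\beta$. By the Paley–Wiener theorem, $k$ has compact support.

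If $k\neq0$, Titchmarsh's convolution theorem [14] shows that the support of $t\mapsto\int k(t+s)\nu(ds)$ has right end-point $\max\operatorname{supp}k-\min\operatorname{supp}\nu$. This function vanishes for $t\ge0$, because $S[\nu]=0$. Hence $k(t)=0$ for $t\ge\min\operatorname{supp}\nu$. ∎

We also need a standard inequality. Let $f$ be bounded and analytic on one side of the line $\operatorname{Re}z=c$, and continuous up to that line. Let $z$ be an interior point with $f(z)\ne0$. Denote by $r$ and $r_\lambda$ the distances to the line from $z$ and from a zero $\lambda$. Then, counting multiplicities,
$$\sum_\lambda\frac{2rr_\lambda}{(r+r_\lambda)^2+(\operatorname{Im}z-\operatorname{Im}\lambda)^2}\le\frac1\pi\int\frac{r\log|f(c+i\omega)|}{r^2+(\omega-\operatorname{Im}z)^2}\,d\omega-\log|f(z)|. \tag{11}$$
This follows from the inner–outer factorization, on applying $-\log a\ge(1-a^2)/2$ to the modulus of each Blaschke factor.

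### C. SDE representation

**Theorem 6.** *(a) For every $B$ satisfying the standing assumption of Section III,*
$$\tau_*\le\alpha+(\sqrt\sigma+\sqrt\rho)^2 .$$
*(b) If $B$ has rank $m$, with $1\le m<\infty$, and $(A,B)$ is approximately controllable, then*
$$\tau_*\ge\frac{\alpha+\max(\sigma,\rho)}m .$$

*Proof.* (a) We may assume that $\alpha,\sigma,\rho$ are finite. Each right half-plane then contains finitely many poles, all of finite rank.

We first check that $\limsup_{y\to\infty}D(y)\le\rho$. As $x_\lambda\to\infty$, the ratio of corresponding terms in the series for $D$ and for $\rho$ tends to $1$, uniformly in $\omega$. The series for $\rho$ is at most $\rho+\varepsilon$ for $|\omega|\ge\omega_0$. It converges at one $\omega$ and $|\lambda|\to\infty$, so its tails are uniformly small for $|\omega|\le\omega_0$. This proves the claim.

Fix $t>(\sqrt\sigma+\sqrt\rho)^2$. The right side is the infimum of $\sigma/\theta+\rho/(1-\theta)$ over $0<\theta<1$. So we can choose $\theta$ and $\sigma'>\sigma$ such that
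$$\theta\Big(t-\frac{D(x_\lambda)}{1-\theta}\Big)\ge\sigma'\quad\text{for all but finitely many }\lambda. \tag{12}$$
Let $\mathcal P$ be the space of functions $e^{-\beta s}k_\varphi(s)$ with $\varphi$ in the algebraic span of the spaces $\operatorname{Ran}P_\lambda^*$. Let $\overline{\mathcal P}$ be its closure in $L^2(0,\infty;U)$, and let $J_t$ be the restriction of $\overline{\mathcal P}$ to $(t,\infty)$.

*The operator $J_t$ is Hilbert–Schmidt.* Take any finite set of poles. Apply the Gram–Schmidt process to the corresponding functions, in order of decreasing $x_\lambda$. The pole $\lambda$ contributes at most $d_\lambda$ unit vectors, and these involve only poles $\lambda'$ with $x_{\lambda'}\ge x_\lambda$. By Lemma 4 and (12), the sum of $\|J_tk\|^2$ over the resulting basis is at most
$$C+\sum_\lambda d_\lambda e^{-2\sigma'x_\lambda}<\infty,$$
where $C$ accounts for the exceptions in (12). The bound does not depend on the finite set.

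*We have $\|J_{t'}\|<1$ for $t'>t$.* Otherwise, by compactness, some nonzero $k\in\overline{\mathcal P}$ vanishes on $(0,t')$. The shifts $k(\cdot+r)$, $0\le r\le t'-t$, belong to $\overline{\mathcal P}$ and vanish on $(0,t)$. They are linearly independent, because their supports begin at different points. Then $J_t$ is isometric on an infinite-dimensional space, which is impossible.

*Construction of the control.* Let $(k_j)$ be an orthonormal basis of $\overline{\mathcal P}$ that spans $\mathcal P$ algebraically. The function $\sum_j|k_j(s)|^2$ is integrable on $(t,\infty)$. So it is finite at points $\ell>t$ arbitrarily close to $t$.

For such an $\ell$, evaluation at $\ell$ is Hilbert–Schmidt on $\mathcal P$. Since $\|J_\ell\|<1$, it remains so for the equivalent norm of $L^2(0,\ell;U)$. Removing the weight $e^{-\beta s}$, we obtain a Hilbert–Schmidt operator $M:L^2(0,\ell;U)\to U$ with
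$$k_\varphi(\ell)=M\big(k_\varphi|_{(0,\ell)}\big).$$
By continuity this holds for all $\varphi$ in the closed span of the spaces $\operatorname{Ran}P_\lambda^*$, which is $H_\infty^\perp$.

Since $S(\alpha)H_\infty=\{0\}$, it holds with $S(\alpha)^*\varphi$ in place of $\varphi$ for every $\varphi\in H$. Taking adjoints,
$$S(\alpha+\ell)Be=\int_0^\ell S(\alpha+s)B\,(M^*e)(s)\,ds.$$
The real part of this identity is (10) with $\tau=\alpha+\ell$. Letting $\ell$ and $t$ decrease proves (a).

(b) Let $\tau>\tau_*$. By (10), there are $v_{ij}\in L^2(0,\tau)$ with
$$S(\tau)b_j=\sum_i\int_0^\tau v_{ij}(s)S(s)b_i\,ds.$$
Apply Lemma 5 to the matrix $\delta_\tau I-(v_{ij}\,ds)$, where $\delta_\tau$ is the Dirac mass. Apart from $\delta_{m\tau}$, every term of its determinant has a factor with an $L^2$ density. Hence
$$\nu=\delta_\ell-v(s)\,ds,\qquad\ell=m\tau,\qquad v\in L^2(0,\ell).$$
Put $h=\ell-\min\operatorname{supp}\nu$. Lemma 5 gives $\alpha\le\ell-h$. It also shows that each pole $\lambda$ is a zero, of order at least $n_\lambda$, of $1-\psi$, where
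$$\psi(z)=\int_0^hv(\ell-s)e^{-zs}\,ds .$$
It remains to show that $\sigma\le h$ and $\rho\le h$.

For $y>0$, apply (11) to $f=1-\psi^2$ in $\operatorname{Re}z>-y$, at a large real point $z=R$. We have
$$\log|f|\le|\psi|^2,\qquad\int|\psi(-y+i\omega)|^2d\omega\le2\pi e^{2hy}\|v\|^2,\qquad|\psi(R)|^2\le\frac{\|v\|^2}{2R}.$$
Multiply (11) by $R+y$ and let $R\to\infty$. Fatou's lemma yields
$$\sum_{\operatorname{Re}\lambda>-y}n_\lambda(\operatorname{Re}\lambda+y)\le2e^{2hy}\|v\|^2 .$$
Since $d_\lambda\le mn_\lambda$, it follows that $\sigma\le h$.

Next apply (11) to $f(z)=e^{hz}(1-\psi(z))$, which is bounded in $\operatorname{Re}z\le0$, at the point $z=-1+i\omega$. By the Riemann–Lebesgue lemma, $|f(i\omega)|\to1$ and $|f(-1+i\omega)|\to e^{-h}$ as $|\omega|\to\infty$. Therefore
$$\limsup_{|\omega|\to\infty}\sum_{\operatorname{Re}\lambda<0}\frac{2n_\lambda|\operatorname{Re}\lambda|}{(1+|\operatorname{Re}\lambda|)^2+(\omega-\operatorname{Im}\lambda)^2}\le h .$$
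For $\operatorname{Re}\lambda<-y$, the denominator is at most $(1+1/y)^2|i\omega-\lambda|^2$. The finitely many other poles contribute nothing to $\rho$. Thus $\rho\le(1+1/y)^2h$ for every $y$.

We conclude that $\alpha+\max(\sigma,\rho)\le m\tau$. Let $\tau\downarrow\tau_*$. ∎

**Corollary 7.** *Let $B\neq0$ have finite rank, let $(A,B)$ be approximately controllable, and fix $T$ and $\xi_0$. The following are equivalent.*

1. *The feedback (4) generates the bridge on $[0,T)$, for every reachable and almost every $\xi_1$.*
2. *For a set of end-points of positive probability, some control that is integrable on each $[0,t_1]$, $t_1<T$, generates the bridge.*
3. *For one reachable end-point, some control with finite energy on each $[0,t_1]$, $t_1<T$, generates the bridge.*
4. *The spectrum of $A$ consists of poles, $H_\infty=\{0\}$, and*
$$\sum_\lambda d_\lambda e^{t\operatorname{Re}\lambda}<\infty\ \ \text{for all }t>0,\qquad\lim_{|\omega|\to\infty}\sum_{\operatorname{Re}\lambda\ne0}\frac{n_\lambda|\operatorname{Re}\lambda|}{|i\omega-\lambda|^2}=0 .$$

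*In that case statement 1 holds for every horizon and for every input operator satisfying the standing assumption, whatever its rank.*

*Proof.* By Proposition 3, each of the first three statements is equivalent to $\tau_*=0$. The fourth says that $\alpha=\sigma=\rho=0$. Apply Theorem 6. ∎

### D. Dependence of the reachable set on the horizon

Estimate (6) uses only the operator norm of $\Gamma$. Under the first hypothesis in (2), this norm is finite and nonincreasing in the remaining time. So the first hypothesis implies the second. For noise of finite rank, the second has its own spectral description. Put
$$\Delta(\beta)=\sup_{\omega\in\mathbb R}\sum_\lambda\frac{2n_\lambda(\beta-\operatorname{Re}\lambda)}{|\beta+i\omega-\lambda|^2}.$$

**Proposition 8.** *Let $B$ have rank $m$, with $1\le m<\infty$, and let $(A,B)$ be approximately controllable. Then $\operatorname{Ran}Q_\tau^{1/2}$ is the same for all $\tau\in(0,T]$ if and only if $\alpha=0$ and $\Delta(\beta)\to0$ as $\beta\to\infty$.*

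*Proof.* Assume the spectral condition, and fix $\tau$. Choose $\beta$ and $\theta$ with $\Delta(\beta)<(1-\theta)\tau$. Lemma 4 with $y=\inf x_\lambda$ gives $\|J_\tau\|<1$. Hence $\|k_\varphi\|_{L^2(0,T)}\le C\|k_\varphi\|_{L^2(0,\tau)}$ on the span of the spaces $\operatorname{Ran}P_\lambda^*$. This span is dense because $\alpha=0$. Thus $Q_\tau\le Q_T\le C^2Q_\tau$, and the ranges agree.

Conversely, let $2\tau\le T$ and $f_\omega(s)=e^{-i\omega s}1_{[\tau,2\tau]}(s)$. By Douglas's lemma there are $v_{ij}\in L^2(0,\tau)$, bounded uniformly in $\omega$, with
$$S[f_\omega\,ds]b_j=\sum_iS[v_{ij}\,ds]b_i.$$
Let $\nu_\omega=\det\big(f_\omega\,ds\,I-(v_{ij}\,ds)\big)$. It is supported in $[0,2m\tau]$, and its total variation is at most a constant $C$ independent of $\omega$.

At $z=\beta_0+i\omega$, the transform of the matrix is $\big(\int_\tau^{2\tau}e^{\beta_0s}ds\big)I+O(e^{\beta_0\tau})$, uniformly in $\omega$. So we can fix $\beta_0>0$, above the growth bound, with $|\tilde\nu_\omega(\beta_0+i\omega)|\ge1$ for all $\omega$. Lemma 5 applies and gives $\alpha\le2m\tau$.

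For $\beta>\beta_0$, apply (11) to $\tilde\nu_\omega$ in $\operatorname{Re}z<\beta$, at the point $\beta_0+i\omega$. Here $r=\beta-\beta_0\le r_\lambda$ for every pole, so
$$\tfrac14(\beta-\beta_0)\,\Delta(\beta)\le\log C+2m\tau\beta .$$
Thus $\limsup_{\beta\to\infty}\Delta(\beta)\le8m\tau$. Let $\tau\to0$. ∎

## VI. Illustrative examples

**Diffusion.** Let $A$ be self-adjoint. If its resolvent is of trace class, then $\alpha=\sigma=\rho=0$. So optimal feedback generates the bridge of the heat equation on $(0,\pi)$ for every noise satisfying the standing assumption. This includes a point source at any location, with $H$ a negative Sobolev space. It also includes a profile with Fourier coefficients $e^{-n^3}$, for which the system is not null controllable in any time.

Conversely, suppose that $B$ has rank $m<\infty$, the pair is approximately controllable, and $\tau_*<\infty$. Theorem 6 gives $\sigma,\rho<\infty$, and hence $\sum_\lambda(1+|\lambda|)^{-1}<\infty$. Since $d_\lambda\le m$, the resolvent is of trace class. By Weyl's law, the Dirichlet heat equation on a bounded domain of dimension at least two therefore has $\tau_*=\infty$ for every approximately controllable noise of finite rank.

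**Vibration.** Let $S$ extend to a group, with $B$ of finite rank and the pair approximately controllable. The spectrum lies in a vertical strip and $S(t)$ is injective. If $\tau_*<\infty$, there are therefore finitely many poles, each of finite rank, and $H_\infty=\{0\}$. So $H$ is finite-dimensional. Undamped waves and beams thus have $\tau_*=\infty$.

For a hinged beam, the eigenvalues are $\pm in^2$, so $\alpha=0$ and $\Delta(\beta)=O(\beta^{-1/2})$. Hence the second hypothesis in (2) does not imply the first.

**Sharpness.** For $m=1$, Theorem 6 gives $\tau_*$ exactly when $\sigma\rho=0$. In the next three examples the noise is a single approximately controllable input.

- The left shift on $L^2(0,a)$ has empty spectrum, and $\tau_*=\alpha=a$.
- A normal operator with simple eigenvalues $-\log n\pm i2^n$, $n\ge2$, has $\alpha=\rho=0$ and $\tau_*=\sigma=1/2$.
- A normal operator with simple eigenvalues $-|n|^{1/2}+in$, $n\in\mathbb Z$, has $\alpha=\sigma=0$. The series for $\rho$ is asymptotically a Riemann sum of a Poisson kernel, so $\tau_*=\rho=2\pi$. This happens although $S(t)$ is of trace class for every $t>0$.

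In the last example, split the modes according to $|n|$ modulo $m$, and drive each class by its own input. Then $\tau_*=2\pi/m$, which attains the lower bound. Taking instead $m$ independent copies of the single-input system gives $\tau_*=2\pi$, which attains the upper bound.

## VII. Conclusion

For approximately controllable time-invariant systems with finitely many noise inputs, the spectrum and modes of the generator decide whether optimal feedback realizes the bridge. When it does not, no integrable control does, for almost every end-point.

Two points remain open. In general the bounds determine a positive $\tau_*$ only within a factor $4m$. For noise of infinite rank, we have shown only that the spectral condition is sufficient, and the exact criterion for finite-energy controls remains the Gramian condition of Proposition 2.
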